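# Gaussian Inputs Solve the Information Bottleneck over the AWGN Channel up to a Doubly Exponential Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study a signal of power $P$ that reaches a relay through additive white Gaussian noise (AWGN). The relay does not know the codebook and forwards a description of rate $R$. The capacity $C(P,R)$ of this link is an information bottleneck (IB) problem in which the input distribution is also optimized, and it is unknown. We compare it with the closed-form rate $C_G(P,R)$ of Gaussian inputs. For large $\Gamma=\sqrt{2/P}\,e^{R}$, we prove that $C-C_G=e^{-\Theta(\Gamma)}$, uniformly over signal-to-noise ratios (SNRs) bounded away from zero. At high SNR the exponent is exact: $C-C_G=e^{-(1+o(1))\Gamma}$. Thus Gaussian inputs are strictly suboptimal in this regime, but their loss is doubly exponentially small in $R$. The converse covers all inputs and allows time sharing. In addition, for fixed $R$ we show that $C(P,R)=P/2-P^{4/3+o(1)}$ as $P\to0$, whereas binary phase shift keying (BPSK) loses a constant fraction of the capacity.

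## I. Introduction

### A. The IB problem and oblivious relaying

The IB problem [1] seeks a representation $T$ of an observation $X$ that retains as much information about a source $Y$ as a budget on $I(X;T)$ allows. When $X$ is a channel output, it models an oblivious relay, which knows the distribution of the transmitted symbols but not the codebook. Maximizing over the input distribution as well gives the capacity of the link [2], [3].

For a Gaussian input to the AWGN channel, the IB problem has a closed-form solution [4]. This solution is the usual design formula, justified by the optimality of Gaussian inputs as $R\to\infty$ [5]. At finite $R$, however, binary inputs can do better [2], and the optimization over inputs is posed as an open problem in [6]. Song *et al.* [7] construct analytic relay schemes for BPSK. They close by asking which input is best, and in which low-SNR range BPSK is optimal.

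Behind these questions lies a quantitative one: how much can any input gain over the Gaussian formula? The only earlier converse for all inputs that we know of is the cut-set bound. It does not determine even the first correction, of order $e^{-2R}$, to the AWGN capacity.

### B. Related work

Perturbations of Gaussian inputs were used to disprove Gaussian optimality in network problems by Abbe and Zheng [8]. Our encoder adapts its resolution to the observation, as in high-resolution coding with non-difference distortion measures [9]. Our converse starts from the dual form of the rate-distortion function [10]. It also needs to bound derivatives of a Gaussian mixture by a divergence. Related comparisons appear in [11], [12], but we need the correct power of the logarithm and its leading constant, for unbounded inputs.

At low SNR, Koch and Lapidoth [13] showed that on-off signaling with a one-bit quantizer attains the slope $1/2$. Our low-SNR scheme builds on theirs. An entropy constraint placed before the channel is a different problem, studied in [14].

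### C. Main contributions

- We prove an upper bound on $I(Y;T)$, for every input and encoder, that exceeds the tangent plane of $C_G$ by only $e^{-\kappa\Gamma}$. The constant $\kappa$ tends to $1$ at high SNR.
- We give an explicit input and encoder that beat $C_G$ by $e^{-(1+o(1))\Gamma}$.
- We find the second-order exponent $4/3$ of the capacity at low SNR. For each fixed $R$, BPSK is strictly suboptimal at all sufficiently small SNRs.

### D. Notations and organization of the paper

Information is measured in nats. We write $\varphi_s$ for the density of $\mathcal N(0,s)$, $Q(\cdot)$ for the Gaussian tail function, and $d_H^2(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$, so that $d_H^2\le D(\alpha\|\beta)$. The relation $a\lesssim b$ means that $a$ is at most a constant times $b$.

Section II gives the model. Section III treats high relay rates, Section IV treats low SNR, and Section V concludes. Proofs are in the appendices.

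## II. System Model and Preliminary Results

### A. Formulation of the IB problem

The relay observes $X=Y+N$, where $N\sim\mathcal N(0,1)$ is independent of $Y$. For $P,R>0$, define
$$C(P,R)=\sup\{I(Y;T):\ Y\to X\to T,\ \ I(X;T)\le R,\ \ \mathbb E Y^2\le P\}.\tag{1}$$
The supremum is over both the law of $Y$ and the encoder. The model of [7] is the equiprobable input $Y=\pm\sqrt P$.

### B. State of the art: Gaussian inputs and the cut-set bound

The known bounds are
$$C_G(P,R):=\frac12\ln\frac{1+P}{1+Pe^{-2R}}\le C(P,R)\le\min\Big\{R,\frac12\ln(1+P)\Big\}.\tag{2}$$
Throughout, we put
$$\Gamma=\sqrt{2/P}\,e^R,\qquad S=1+P,\qquad v=P/S,\qquad \sigma^2=Se^{-2R}.$$
When $R\ge\frac12\ln(1+P)$, the bounds in (2) differ by $\frac12\ln(1+2/\Gamma^2)$. The slopes $\lambda=\partial C_G/\partial R$ and $\mu=\partial C_G/\partial P$ are positive and satisfy
$$\frac{\lambda}{1-\lambda}=v\sigma^2=\frac2{\Gamma^2},\qquad \mu=\frac{1-\lambda-\lambda/P}{2S}.\tag{3}$$

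### C. The output density and the posterior

Let $Y$ have law $\nu$ with finite second moment, let $p$ be the density of $X$, and let $\gamma=\varphi_S$. Define
$$\rho=p/\gamma,\quad r=\rho-1,\quad g=\ln\rho,\quad q=\rho''/\rho,\quad D_0=D(p\|\gamma).$$
With $\tilde\nu=\nu/\varphi_P$, the law of $Y$ given $X=x$ is
$$\nu_x(dy)=\varphi_v(y-vx)\,\tilde\nu(dy)/\rho(x).\tag{4}$$
The function $\rho$ is entire, and
$$\int e^{z(y-vx)}\nu_x(dy)=e^{vz^2/2}\rho(x+z)/\rho(x),\qquad z\in\mathbb C.\tag{5}$$
Differentiating (5) at $z=0$, and using $Y-vX=Y/S-vN$, gives
$$\mathbb E[Y-vX|X]=g'(X),\quad \mathbb E[(Y-vX)^2|X]=v+q(X),\quad \mathbb Eq(X)=\frac{\mathbb EY^2-P}{S^2}.\tag{6}$$
For real $u$, (5) also gives
$$|\rho(x+iu)|\le e^{vu^2/2}\rho(x),\qquad \rho(x)\le e^{vu^2/2}\,\frac{\rho(x+u)+\rho(x-u)}2.\tag{7}$$
The function $\chi=2(\rho\ln\rho-\rho+1)$ satisfies the elementary relations
$$\int\gamma\chi=2D_0,\qquad r^2\le(1+r/3)\chi,\qquad |r|\le\sqrt\chi+\chi.\tag{8}$$
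Finally, for probability measures $\alpha,\beta$ we use the Gibbs inequality
$$\mathbb E_\alpha f\le D(\alpha\|\beta)+\ln\mathbb E_\beta e^f\tag{9}$$
and its consequences for an event $E$,
$$\alpha(E)\le D(\alpha\|\beta)+2\beta(E),\qquad \alpha(E)\ln\frac1{\beta(E)}\le D(\alpha\|\beta)+\ln2.\tag{10}$$

## III. Bounds for the IB Problem with Optimized Input

### A. An achievable IB solution via a rippled Gaussian input

We first give the intuition, which the proofs do not use. Suppose that the output density carries a ripple $r(x)=a\sin\omega x$. The ripple costs $D_0\approx a^2/4$. It also makes the posterior variance $v+g''(x)$ oscillate. A relay that describes $X$ more finely where this variance is large recovers about $\lambda a^2\omega^4/(8v^2)$. The ripple therefore pays once $\omega^2/v>\sqrt{2/\lambda}\approx\Gamma$. At that frequency, the noise limits $a^2$ to about $e^{-\Gamma}$.

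Accordingly, fix $\eta\in(0,1)$ and put $K=(1+\eta)\Gamma$, $\omega=\sqrt{vK}$ and $a=e^{-K/2}$. The input has density
$$\varphi_P(y)\big(1+\sin(\omega y/v)\big),\tag{11}$$
whose second moment is $P$. For a parameter $R'$, put $k=1-e^{-2R'}$, $s^2=kSe^{-2R'}$ and $t=\omega s$. The relay outputs $T=kX+sZ$. Given $X=x$, the variable $Z$ has density $\varphi_1(z)(1+\psi(x,z))$, where
$$\psi(x,z)=aK\sin(\omega x)f(z),\qquad f(z)=\frac{e^{-t^2/2}-\cos tz}{t^2}.\tag{12}$$

**Proposition 1** (An achievable solution). *Let $P_0>0$ and $\eta\in(0,1)$. If $P\ge P_0$ and $\Gamma\ge\Gamma_0(P_0,\eta)$, then for some $R'$ the scheme (11)–(12) satisfies $I(X;T)=R$ and*
$$I(Y;T)\ge C_G(P,R)+\frac\eta4\,e^{-(1+\eta)\Gamma}.$$

*Proof.* See Appendix A. ∎

### B. A converse for all inputs

A near-optimal input has small $D_0$. It may nevertheless be discrete, so one cannot expand around the Gaussian input law. We work with the output ratio $\rho$ instead, in two steps.

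First, we show that the relay can recover at most about $\lambda\,\mathbb Eq(X)^2/(4v^2)$. Second, we show that $\mathbb Eq(X)^2$ is at most of order $D_0\ln^2(1/D_0)$ once an exceptional set is removed. The recovery can then exceed the cost $D_0$ only if $\ln(1/D_0)$ is at least of order $\Gamma$.

**Proposition 2** (A converse). *For every $P_0>0$ there are $\kappa(P_0)\in(0,1]$ and $\Gamma_0(P_0)$ with the following property. If $P\ge P_0$ and $\Gamma\ge\Gamma_0$, then every input with $\mathbb EY^2<\infty$ and every encoder satisfy*
$$I(Y;T)\le C_G(P,R)+\lambda\big(I(X;T)-R\big)+\mu\big(\mathbb EY^2-P\big)+e^{-\kappa(P_0)\Gamma}.\tag{13}$$
*Moreover, $\kappa(P_0)\to1$ as $P_0\to\infty$.*

*Proof.* See Appendix B. ∎

### C. A unified characterization

Combining Propositions 1 and 2 gives the main result.

**Theorem 1** (The gain over Gaussian inputs). *Let $P_0,\eta>0$. For all $P\ge P_0$ and $\Gamma\ge\Gamma_0(P_0,\eta)$,*
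$$e^{-(1+\eta)\Gamma}\le C(P,R)-C_G(P,R)\le e^{-\kappa(P_0)\Gamma}.$$
*In particular, if $P\to\infty$ and $R-\frac12\ln(1+P)\to\infty$, at any relative speed, then*
$$C(P,R)=\frac12\ln\frac{1+P}{1+Pe^{-2R}}+\exp\Big(-\big(\sqrt2+o(1)\big)\,e^{R-\frac12\ln(1+P)}\Big).$$

**Remark 1** (Size of the gap). For fixed $P$, the functions $C$ and $C_G$ have the same expansion in powers of $e^{-2R}$ to all orders. At high SNR, one more bit of relay rate divides the gap in (2) by about four. To first order in the exponent, it squares the true gap.

**Remark 2** (Time sharing). Inequality (13) is affine in the rate and the power, so it can be averaged over a time-sharing variable. Hence Theorem 1 also holds when time sharing is enabled as in [3].

## IV. Extension to the Low-SNR Regime

At low SNR, it pays to send rare pulses of amplitude $A$, so that the relay can ignore most of its observations. Up to factors $P^{o(1)}$, missed pulses cost $Pe^{-A^2/2}$, and the non-Gaussian output costs $P^2e^{A^2}$. Both equal $P^{4/3}$ when $A^2=\frac23\ln(1/P)$. No other scheme improves this exponent.

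**Theorem 2** (Low SNR). *Fix $R>0$. As $P\to0$,*
$$C(P,R)=\frac P2-P^{4/3+o(1)}.$$
*In contrast, there is $c(R)>0$ such that BPSK gives $I(Y;T)\le(1-c(R))P/2$ for all $P\le1$ and all encoders with $I(X;T)\le R$.*

*Proof.* See Appendix E. ∎

**Remark 3.** At a fixed relay rate, BPSK is therefore strictly suboptimal for all sufficiently small $P$. This answers the low-SNR question of [7] negatively in that regime. Also $C-C_G\sim Pe^{-2R}/2=\Gamma^{-2}$ as $P\to0$, so the condition $P\ge P_0$ cannot be dropped from Theorem 1.

## V. Conclusion

We determined the capacity of the AWGN channel with an oblivious relay up to a doubly exponential term, and found the exact exponent of that term at high SNR. We also found the second-order exponent at low SNR. The results are asymptotic, and the threshold $\Gamma_0$ is not explicit. They do not give the best exponent at a fixed finite SNR, the capacity at moderate $\Gamma$, or the exact maximizing input.

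## Appendix A: Proof of Proposition 1

Let $|R'-R|\le1$. In this appendix $\sigma$ and $\lambda$ are evaluated at $R'$. Limits are as $\Gamma\to\infty$, uniformly in $R'$ and $P\ge P_0$.

The input (11) gives $r(x)=a\sin\omega x$. We have $k\to1$, $\lambda K^2\asymp1$ and $t^2\sim\omega^2\sigma^2\sim\lambda K\to0$. Hence $\sup|\psi|=O(aK^2)\to0$. The function $f$ is even, and for a standard normal $Z$,
$$\mathbb Ef(Z)=0,\qquad \mathbb Ef(Z)^2=\frac{(1-e^{-t^2})^2}{2t^4}\to\frac12,\qquad \mathbb E[f(Z)\cos tZ]=-t^2\,\mathbb Ef(Z)^2.$$
In particular, the encoder is well defined.

Let $\mathbb E_0$ refer to the Gaussian model, in which $Y\sim\mathcal N(0,P)$ and $\psi=0$. There $U=X-T\sim\mathcal N(0,\sigma^2)$ is independent of $T$, and the information densities of $(X,T)$ and $(Y,T)$ are
$$\imath_X=R'-\frac{U^2}{2\sigma^2}+\frac{X^2}{2S},\qquad \imath_Y=C_G(P,R')-\frac{(1-\lambda)(Y-vT)^2}{2v}+\frac{Y^2}{2P}.$$
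The true law of $(X,T)$ has density $(1+r)(1+\psi)$ relative to this model. This density tends to $1$ uniformly, so $I(X;T)=R'+o(1)$. By continuity, we can choose $R'=R+o(1)$ with $I(X;T)=R$. Then $\lambda K^2/2\to(1+\eta)^2$.

Put $\bar r=\mathbb E_0[r(X)|T]=ae^{-\omega^2\sigma^2/2}\sin\omega T$. In the variational bounds on mutual information, use the decoder and the law of $T$ that arise from the input (11) with $\psi=0$. This gives
$$I(Y;T)\ge\mathbb E[\imath_Y-\ln(1+\bar r)],\qquad I(X;T)\le\mathbb E[\imath_X+\ln(1+\psi)-\ln(1+\bar r)].$$
Since $\mathbb E_0[\psi|X]=\mathbb E_0[Z\psi|X]=0$ and $r''$ is odd,
$$\mathbb E[Ug'(X)]=\mathbb E_0[Ur'(X)]=\sigma^2\mathbb E_0r''(X)=0.$$
By (6), $\mathbb E(Y-vT)^2=v+v^2\mathbb EU^2$. By (3), it follows that $\mathbb E[\imath_Y-\lambda\imath_X]=C_G(P,R')-\lambda R'$. As $C_G$ is concave in the rate,
$$I(Y;T)-C_G(P,R)\ge-(1-\lambda)\,\mathbb E\ln(1+\bar r)-\lambda\,\mathbb E\ln(1+\psi).$$

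Now expand the logarithms. The cubic remainders are $O(a^3K^6)=o(a^2)$. Each of $\mathbb E_0\sin^2\omega X$, $\mathbb E_0\sin^2\omega T$ and $\mathbb E_0[\sin\omega X\sin\omega kX]$ tends to $1/2$. Therefore
$$\mathbb E\ln(1+\bar r)=\tfrac12\mathbb E_0\bar r^2+\mathbb E_0[\psi\bar r]+o(a^2)=\frac{a^2}4\big(1-\lambda K^2+o(1)\big),$$
$$\lambda\,\mathbb E\ln(1+\psi)=\frac\lambda2\mathbb E_0\psi^2+o(a^2)=\frac{a^2}8\big(\lambda K^2+o(1)\big).$$
The gain is thus at least $\frac{a^2}4(\lambda K^2/2-1+o(1))$, which exceeds $\eta a^2/4$ for large $\Gamma$. ∎

## Appendix B: Proof of Proposition 2

**Conventions for Appendices B–D.** Put $v_0=\min(P_0,1)/2\le v$ and $\theta=12/\sqrt{1+P_0}$. All implied constants, and $c_1,c_2,\dots$, depend only on $v_0$. We fix a large constant $M=M(v_0)$ and take any $\delta\in(0,\delta_0]$, where $\delta_0(v_0)$ is small. Then $\lambda$ is taken below a threshold depending on $P_0$ and $\delta$. The symbol $o(\cdot)$ refers to $\lambda\to0$, uniformly in the input and in $P\ge P_0$. Note that $\sigma^2\asymp\lambda$.

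The three lemmas below assume that a number $K$ satisfies
$$\tfrac12\ln(1/\lambda)\le K\le2/\sqrt\lambda,\qquad D_0\le\varepsilon:=e^{-K}.\tag{14}$$
Put $\ell=M/\sqrt K$ and $\tau=e^{-2/\sqrt\lambda}\le\varepsilon$. Then $\ell\to0$ and $\sigma/\ell\to0$. Define
$$\Lambda(x)=\max_{z\in\mathbb C,\ |z-x|\le15\ell}\big(|r(z)|+K^{1/4}|r'(z)|+|r''(z)|\big).$$
Call $x$ *regular* if $\nu_x$ gives mass at least $1/20$ to each of the two intervals $vx\pm(\sqrt v,2\sqrt v)$.

For a density $\pi$, put $\nu_\pi=\int\pi(x)\nu_x\,dx$ and
$$J(\pi)=\int\pi(x)D(\nu_x\|\nu_\pi)\,dx-\lambda h(\pi),\qquad J_0=-\tfrac12\ln(1-\lambda)-\tfrac\lambda2\ln(2\pi e\sigma^2).$$

**Lemma 1** (Exceptional sets). *We have $\mathbb P(X\text{ is not regular})\lesssim\varepsilon$. For every Borel set $E$,*
$$\mathbb E\big[(1+|q(X)|)\mathbb 1_E(X)\big]\lesssim K\big(\mathbb P(X\in E)+\varepsilon\big).$$

*Proof.* By symmetry, consider $x\ge0$. We claim that $x$ is regular if $\rho(x)\le2$ and $\int_{x-1}^x\chi\le c_0$, for some $c_0(v_0)>0$.

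Otherwise, take a sequence of inputs, powers and non-regular points with $\rho(x)\le2$, $\int_{x-1}^x\chi\to0$ and $v\to v_\infty\ge v_0$. Consider $\rho(x)$ times the law of $Y-vx$ under $\nu_x$. By (5) and (8), the Laplace transforms of these measures converge to $e^{v_\infty u^2/2}$ in $L^1(-1,0)$. By convexity, they converge pointwise there.

Convergence of moment generating functions near zero implies weak convergence [15]. Applying this after an exponential tilt by $-1/2$ shows that our measures converge vaguely to $\mathcal N(0,v_\infty)$. This law gives each interval mass above $0.13$. Since $\rho(x)\le2$, this is a contradiction.

Now $\mathbb P(\rho(X)>2)\lesssim D_0$, because $\rho\lesssim\chi$ on that event. Also $\gamma(x)\le e^{1/2}\gamma(t)$ for $x\ge0$ and $t\in[x-1,x]$. Markov's inequality and (8) give the first assertion.

For the second, apply (9) to $f(x)=\frac{x^2}{4S}\mathbb 1\{x^2>4SK\}$. This gives $\mathbb E[X^2/S;\,X^2>4SK]\lesssim\varepsilon$. Likewise $\mathbb E[N^2;\,N^2>4K]\lesssim\varepsilon$. The assertion follows because $|q(X)|\le1+\mathbb E[(X/S-N)^2|X]$ by (6). ∎

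**Lemma 2** (A dual inequality). *Let $w=q^2/(4v^2)-q/(2v)$. There are constants $c_1,c_2$ such that the function*
$$W(x)=\begin{cases}w(x)+c_1\delta\Lambda(x)^2,&\Lambda(x)\le\delta,\\ c_2,&\Lambda(x)>\delta\end{cases}$$
*satisfies $J(\pi)+\lambda\mathbb E_\pi W\ge J_0-2\lambda\tau$ for every density $\pi$ that has finite variance and is concentrated on regular points.*

*Proof.* See Appendix C. ∎

**Lemma 3** (Derivatives versus divergence). *There is a partition $\mathbb R=E_0\cup E_1\cup E_2$ such that:*

1. *$\mathbb P(X\in E_0)\lesssim\varepsilon$.*
2. *On $E_1$ we have $\rho\lesssim1$, and $\int_{E_1}\gamma\Lambda^2\lesssim\theta^2K^2\varepsilon$.*
3. *On $E_2$ we have $\Lambda\le\delta$. Moreover, $\int_{E_2}\gamma\Lambda^2\lesssim K^2\varepsilon$ and $\int_{E_2}\gamma\,(r'')^2\le(2+O(\theta))K^2\varepsilon$.*

*Proof.* See Appendix D. ∎

**Proof of the proposition.** We may assume $I(X;T)<\infty$. Put
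$$\mathcal J=I(X;Y|T)-\lambda h(X|T),$$
$$\mathcal E=I(Y;T)-C_G(P,R)-\lambda(I(X;T)-R)-\mu(\mathbb EY^2-P).$$
We have $I(Y;T)-\lambda I(X;T)=(1-\lambda)h(X)-h(N)-\mathcal J$ and
$$h(X)=\tfrac12\ln(2\pi eS)-D_0+(\mathbb EY^2-P)/(2S).$$
With (3) and (6), these give the identity
$$\mathcal E=J_0-\mathcal J+\frac\lambda{2v}\mathbb Eq(X)-(1-\lambda)D_0.\tag{15}$$
Since $\lambda<1$, we always have
$$\mathcal J\ge-\lambda h(X|Y,T)\ge-\lambda h(N).\tag{16}$$
Also $\mathbb Eq(X)\le\mathbb EX^2/S\le4D_0+2\ln2$ by (9). Thus $\mathcal E\le O(\lambda\ln(1/\lambda))-(1-O(\lambda))D_0$, which is negative if $D_0>\sqrt\lambda$.

Suppose now that $D_0\le\sqrt\lambda$. For $\kappa\in(0,1]$ chosen below, let $\varepsilon=\max\{D_0,e^{-\kappa\Gamma}\}$. Then $K=\ln(1/\varepsilon)$ satisfies (14).

Let $V$ indicate that $X$ is regular, and put $\beta=\mathbb P(V=0)\lesssim\varepsilon$. Then
$$\mathcal J\ge I(X;Y|T,V)-\lambda h(X|T,V)-\lambda H(V).$$
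On $V=1$, apply Lemma 2 to the conditional densities of $X$. On $V=0$, the argument of (16) gives the lower bound $-\frac\lambda2\ln(2\pi e/\beta)$, since $\mathbb E[N^2|V=0]\le1/\beta$. As $|J_0|\lesssim\lambda K$ and $|W|\lesssim1$, we obtain $\mathcal J\ge J_0-\lambda\mathbb EW(X)-O(\lambda K\varepsilon)$. By (15),
$$\mathcal E\le\lambda\int p\Big(W+\frac q{2v}\Big)+O(\lambda K\varepsilon)-(1-\lambda)D_0.$$

Split the integral according to Lemma 3, using $pq=\gamma r''$.

- The set $E_0$ contributes $O(K\varepsilon)$, by Lemma 1.
- On $E_1$ the integrand is $O(\delta^{-2}\gamma\Lambda^2)$, so the contribution is $O(\delta^{-2}\theta^2K^2\varepsilon)$.
- On $E_2$ the integrand is $\gamma(r'')^2/(4v^2)+O(\delta\gamma\Lambda^2)$, so the contribution is at most $\big(\frac1{2v^2}+O(\theta+\delta)\big)K^2\varepsilon$.

Hence
$$\mathcal E\le\tfrac12\lambda K^2\,\Phi\,\varepsilon-(1-\lambda)D_0,\qquad \Phi=(1+1/P_0)^2+c_3(\delta+\theta+\theta^2/\delta^2).$$
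By (3), $\lambda K^2/2\le\kappa^2(1-\lambda)$. Choosing $\kappa=\Phi^{-1/2}$ gives $\mathcal E\le(1-\lambda)(\varepsilon-D_0)\le e^{-\kappa\Gamma}$, which is (13).

For $P_0\ge1$, neither $c_3$ nor $\delta_0$ depends on $P_0$. With $\delta=\min\{\delta_0,\sqrt\theta\}$, we get $\kappa\to1$ as $P_0\to\infty$. ∎

## Appendix C: Proof of Lemma 2

We first prove a local statement. If $\Lambda_0:=\Lambda(c)\le\delta$ and $\pi$ is supported on $[c-2\ell,c+2\ell]$, then
$$J(\pi)+\lambda\mathbb E_\pi w\ge J_0-c_1\lambda\delta\Lambda_0^2-\lambda\tau.\tag{17}$$

**Step 1: A reference density.** On $\mathcal I=[c-4\ell,c+4\ell]$, the definition of $\Lambda$ and Cauchy's estimates give
$$|g|,\ |g''|,\ |q|\lesssim\Lambda_0,\qquad |g'|\lesssim K^{-1/4}\Lambda_0,\qquad |g'''|,\ |q'|\lesssim\Lambda_0/\ell.\tag{18}$$
For $|m-c|\le3\ell$, put $u=x-m$ and
$$\pi_m(x)=\mathbb 1_{\mathcal I}(x)\rho(x)\varphi_{\sigma^2}(u)/Z_m,$$
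where $Z_m$ normalizes. Its mean is continuous in $m$ and equals $m+O(\sigma)$. So we can choose $m$ such that $\pi_m$ and $\pi$ have the same mean.

We have $\ell^2/\sigma^2\ge M^2v_0/(4\sqrt\lambda)$. For large $M$, all Gaussian tail and boundary terms caused by the restriction to $\mathcal I$ are therefore $O(\tau^2)$, even after multiplication by a fixed power of $1/\lambda$.

Let $\Delta=D(\pi\|\pi_m)$. We may assume it is finite, since otherwise $J(\pi)=\infty$. By (9),
$$\mathbb E_\pi u^2\lesssim\sigma^2(1+\Delta).\tag{19}$$
By (4) and $v+v^2\sigma^2=v/(1-\lambda)$,
$$\nu_{\pi_m}(dy)\le Z_m^{-1}\varphi_{v/(1-\lambda)}(y-vm)\,\tilde\nu(dy).$$
Using (6) and (3), we obtain for $x\in\mathcal I$
$$D(\nu_x\|\nu_{\pi_m})\ge-\tfrac12\ln(1-\lambda)-\frac\lambda2-\frac{\lambda q}{2v}+(1-\lambda)ug'+\frac{\lambda u^2}{2\sigma^2}-g+\ln Z_m.$$
Add $\lambda\ln\pi_m(x)$ and average over $\pi$. With $A=(ug'-g+\ln Z_m)/\sigma^2-q$, this gives
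$$J(\pi)\ge J_0+\frac\lambda{2v}\mathbb E_\pi q+\frac\lambda v\mathbb E_\pi A+\lambda\Delta-D(\nu_\pi\|\nu_{\pi_m}).\tag{20}$$

**Step 2: The last term of (20).** Put $\bar y=y-vc$ and
$$L(x,y)=\frac{d\nu_x}{d\nu_c}(y)=e^{(x-c)\bar y-v(x-c)^2/2}\,\frac{\rho(c)}{\rho(x)}.$$
For $x\in\mathcal I$, we have $L\gtrsim e^{-4\ell|\bar y|}$ and $|\partial_x^2L|\lesssim(1+\bar y^2)e^{4\ell|\bar y|}$. Since $\pi-\pi_m$ annihilates affine functions, Taylor's formula at $m$ and the chi-squared bound on divergence give
$$D(\nu_\pi\|\nu_{\pi_m})\lesssim\int(1+\bar y^4)\cosh(12\ell\bar y)\,\nu_c(dy)\cdot\Big(\int|\pi-\pi_m|u^2\Big)^2.$$
The first factor is a combination of (5) and its fourth derivative at $z=\pm12\ell$. By Cauchy's estimates it is $O(1+\delta/\ell^2)$. By Cauchy–Schwarz, $|u|\le7\ell$ and (19), the second factor is at most
$$2d_H^2(\pi,\pi_m)\int(\pi+\pi_m)u^4\lesssim\min(\Delta,1)\,\ell^2\sigma^2(1+\Delta)\lesssim\ell^2\sigma^2\Delta.$$
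Consequently,
$$D(\nu_\pi\|\nu_{\pi_m})\lesssim\delta\lambda\Delta.\tag{21}$$

**Step 3: The term $A$.** Taylor's formula and (18) give
$$\ln Z_m=g(m)+\tfrac12\sigma^2q(m)+O(\Lambda_0\sigma^3/\ell+\sigma^2\tau^2),$$
$$ug'(x)-g(x)+g(m)=\tfrac12g''(m)u^2+O(\Lambda_0|u|^3/\ell).$$
Since $g''=q-g'^2$, on $\mathcal I$ we have both $|A|\lesssim\delta(1+u^2/\sigma^2)$ and
$$A=\tfrac12q(m)\,(u^2/\sigma^2-1)+o(\Lambda_0)(1+|u/\sigma|^3)+O(\tau^2).\tag{22}$$

The mean of $A$ under $\pi_m$ needs a finer estimate. Gaussian integration by parts gives $\mathbb E_{\pi_m}[ug'/\sigma^2-q]=O(\tau^2)$. Jensen's inequality gives
$$\mathbb E_{\pi_m}[g-\ln Z_m]\le\ln\frac{\int_{\mathcal I}\rho^2\varphi_{\sigma^2}(u)\,dx}{Z_m^2}\lesssim\sigma^2\Big(\max_{\mathcal I}|\rho'|^2+\tau^2\Big),$$
where the last step bounds the variance of $\rho$ under the truncated Gaussian. By (18), $\mathbb E_{\pi_m}A\ge-o(\Lambda_0^2)-O(\tau^2)$.

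By (21), $\lambda\Delta-D(\nu_\pi\|\nu_{\pi_m})\ge\lambda(\vartheta+\delta)\Delta$ for some $\vartheta=1-O(\delta)$. Use (9), then $\ln t\le t-1$ and $e^{-t}\le1-t+t^2e^{|t|}/2$:
$$\frac{\mathbb E_\pi A}v+\vartheta\Delta\ \ge\ \frac{\mathbb E_{\pi_m}A}v-\frac{\mathbb E_{\pi_m}\big[A^2e^{|A|/(\vartheta v)}\big]}{2\vartheta v^2}\ \ge\ -\frac{q(m)^2}{4v^2}-O(\delta\Lambda_0^2+\tau^2).$$
The last inequality uses the bound on $|A|$, (22), $\pi_m\le(1+O(\delta))\varphi_{\sigma^2}(u)$ and $\mathbb E(N^2-1)^2=2$.

Finally, (18) and (19) give $q(m)^2\le\mathbb E_\pi q^2+o(\Lambda_0^2)(1+\Delta)$. The unused term $\lambda\delta\Delta$ absorbs the part proportional to $\Delta$. Substitution in (20) proves (17).

**Step 4: Removing the support restriction.** Let $\mathcal G$ be the set of regular points, let $\pi$ be as in the lemma, and put $d(x)=D(\nu_x\|\nu_\pi)$. By the Gibbs inequality, it suffices to prove
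$$\int_{\mathcal G}e^{-d/\lambda-W}dx\le e^{-J_0/\lambda+2\tau}.\tag{23}$$
Here $e^{-J_0/\lambda}\asymp\sqrt\lambda$, and $W\ge-1$.

Let $x\in\mathcal G$ and $x'\in\mathbb R$. The function $\ln(d\nu_{x'}/d\nu_x)$ is affine in $y$ with slope $x'-x$. On one of the two intervals defining regularity, its modulus is at least $\sqrt v\,|x'-x|$. Thus $d_H(\nu_x,\nu_{x'})\gtrsim\min(|x-x'|,1)$.

Choose $x_*$ that minimizes $d_H(\nu_x,\nu_\pi)$ over $\mathcal G$ to within $\sigma$. The triangle inequality gives
$$d(x)\ge c_4\min(|x-x_*|,1)^2-\sigma^2,\qquad x\in\mathcal G,\tag{24}$$
with $c_4$ independent of $M$. Also (10) gives $e^{-10d(x)}\le2^{10}\nu_\pi([vx-2,vx+2])$ on $\mathcal G$, so $\int_{\mathcal G}e^{-10d}\lesssim1$.

Let $\mathcal I_*=[x_*-\ell,x_*+\ell]$. These two bounds show that the part of (23) outside $\mathcal I_*$ is $O(e^{-c_4\ell^2/(4\lambda)})$. Since $\ell^2/\lambda\ge M^2/(2\sqrt\lambda)$, this is at most $\tau e^{-J_0/\lambda}$ for large $M$.

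Let $\Xi$ be the part inside $\mathcal I_*$, which we may assume is positive. If $\Lambda>\delta$ throughout $\mathcal I_*$, then (24) gives $\Xi\lesssim e^{-c_2}\sqrt\lambda$. Hence $\Xi\le e^{-J_0/\lambda}$ for a large constant $c_2$.

Otherwise, let $c$ minimize $\Lambda$ on $\mathcal I_*$. Then $W\ge w+c_1\delta\Lambda(c)^2$ on $\mathcal I_*$; at points where $\Lambda>\delta$, this holds because $|w|\lesssim\delta$ by (18). Let $\pi'=\Xi^{-1}e^{-d/\lambda-W}\mathbb 1_{\mathcal G\cap\mathcal I_*}$. By (17),
$$-\lambda\ln\Xi=\mathbb E_{\pi'}d-\lambda h(\pi')+\lambda\mathbb E_{\pi'}W\ge J(\pi')+\lambda\mathbb E_{\pi'}W\ge J_0-\lambda\tau.$$
In both cases, (23) follows from $e^\tau+\tau\le e^{2\tau}$. ∎

## Appendix D: Proof of Lemma 3

The ratio $r$ need not be square integrable against $\gamma$. We localize it with entire cutoffs adapted to the local size of $\chi$, and then bound the frequency content of each piece.

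**Step 1: The partition.** Put $x_0=2\sqrt{SK}$ and $\alpha=\theta\sqrt K\ge1$. Since $12/\sqrt S\le\theta\le12$, we have $|(\ln\gamma)'|\le\alpha/2$ on $[-3x_0,3x_0]$, and $\alpha\ell\le12M$. Define $b$ by
$$e^{-b(x)}=\varepsilon+\alpha\int_{-3x_0}^{3x_0}e^{-\alpha|x-t|}\chi(t)\,dt.$$
Then $b\le K$, and $b$ is $\alpha$-Lipschitz. By (8),
$$\int_{-3x_0}^{3x_0}\gamma e^{-b}\le9\varepsilon.\tag{25}$$
Averaging the second inequality of (7) over $0\le u\le1/\alpha$, and using (8), gives
$$\rho\le e^{1/\alpha^2}\big(1+2e^{-b/2}+2e^{-b}\big)\quad\text{on }[-2x_0,2x_0].\tag{26}$$

Let $B_0=16(180M+1)$. Let $B$ range over $B_0,2B_0,4B_0,\dots,B_*$, where $B_*\in[\theta K,2\theta K)$. Define
$$\Sigma_B=\{|x|\le x_0:\ B\le b<2B\}\quad(B<B_*),\qquad \Sigma_{B_*}=\{|x|\le x_0:\ b\ge B_*\}.$$
Take $E_1=\bigcup_{B<B_*}\Sigma_B$ and $E_2=\Sigma_{B_*}$, and let $E_0$ be the rest. By (25), $\int_{E_0}\gamma\lesssim\varepsilon$, so (10) proves assertion 1. By (26), $\rho\lesssim1$ on $E_1$.

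**Step 2: Cutoffs.** Fix $B$ with $\Sigma_B\neq\emptyset$, so that $B\le K$. Let $\mathcal U$ be the $B/(4\alpha)$-neighborhood of $\Sigma_B$ in $\mathbb R$. Put $s^2=B/(64\alpha^2)$ and $\zeta=\mathbb 1_{\mathcal U}*\varphi_{s^2}$. This entire function satisfies
$$|\zeta(x+iy)|\le\zeta(x)e^{y^2/(2s^2)},\qquad \zeta(x)^2\le e^{-\operatorname{dist}(x,\mathcal U)^2/s^2}.$$
The same bounds for the complement of $\mathcal U$ give
$$|1-\zeta(z)|\le e^{-B}\quad\text{if }\operatorname{dist}(z,\Sigma_B)\le B/(16\alpha).\tag{27}$$

On $\mathcal U$ we have $b\ge3B/4$, and also $b\le9B/4$ if $B<B_*$. The Lipschitz property therefore gives
$$\zeta^2\le e^{16b-12B}\ \text{ where }b\le B/2,\qquad \zeta^2\le e^{-12b}\ \text{ where }b\ge3B,\text{ if }B<B_*.\tag{28}$$
For $|x|>2x_0$, we have $\operatorname{dist}(x,\mathcal U)\ge3|x|/8$. Since $s^{-2}\ge384/\sqrt S$, it follows that $\zeta(x)^2\le e^{-54x^2/\sqrt S}$. As $\gamma(1+\rho)^2\le1/\gamma$,
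$$\int_{|x|>2x_0}\gamma(1+\rho)^2\zeta^2\lesssim\varepsilon^2.\tag{29}$$

Let $F=r\sqrt\gamma\,\zeta$, which is entire, and let $\Upsilon=\int\gamma(1+\rho)^2\zeta^2$. Combining (8), (25), (26), (28) and (29) gives
$$\Upsilon\lesssim e^{3B}\varepsilon,\qquad \|F\|_2^2\lesssim\int_{\{B/2<b<3B\}}\gamma\chi+e^{-B}\varepsilon\qquad(B<B_*),\tag{30}$$
$$\Upsilon\lesssim1,\qquad \|F\|_2^2\le(2+o(1))\varepsilon\qquad(B=B_*).\tag{31}$$
For the constant in (31), note that (26) gives $r\le o(1)$ where $b>B_*/2$.

**Step 3: Frequency bounds.** Put $a=1+s^{-2}$. By (7) and $v+1/(2S)\le1$,
$$|F(x+iy)|^2\le\gamma(x)(1+\rho(x))^2\zeta(x)^2e^{ay^2}.$$
Let $\hat F$ be the unitary Fourier transform. A contour shift and Plancherel's identity give $\int|\hat F(\xi)|^2e^{2\xi y}d\xi\le\Upsilon e^{ay^2}$ for all real $y$. Taking $y=\pm t/a$ yields
$$\int_{|\xi|>t}|\hat F|^2\le2\Upsilon e^{-t^2/a}.\tag{32}$$

For $B<B_*$, choose $\omega^2=4aB\lesssim\theta K$. For $B=B_*$, choose $\omega^2=a(1+\theta)K\le(1+O(\theta))K$. In both cases,
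$$\alpha\lesssim\omega,\qquad \ell\omega\lesssim1,\qquad \omega^2/a\ge4,\qquad \Upsilon e^{-\omega^2/a}\lesssim e^{-B/2}\varepsilon.$$
Summing (32) over the bands $n\omega<|\xi|\le(n+1)\omega$, $n\ge1$, gives for $j=0,1,2$
$$\int_{|\xi|>\omega}\xi^{2j}e^{32\ell|\xi|}|\hat F|^2\lesssim\omega^{2j}e^{-B/2}\varepsilon.$$
It follows that
$$\|F^{(j)}\|_2^2\le\omega^{2j}\big(\|F\|_2^2+O(e^{-B/2}\varepsilon)\big).\tag{33}$$
The sub-mean-value inequality on discs of radius $\ell$ gives, in addition,
$$\int\max_{|z-x|\le15\ell}|F^{(j)}(z)|^2dx\lesssim\max_{|y|\le16\ell}\|F^{(j)}(\cdot+iy)\|_2^2\lesssim\omega^{2j}\big(\|F\|_2^2+e^{-B/2}\varepsilon\big).\tag{34}$$

**Step 4: Returning to $r$.** For $x\in\Sigma_B$, write $\sqrt{\gamma(x)}\,r(z)=G_x(z)F(z)$, where $G_x(z)=e^{(z^2-x^2)/(4S)}/\zeta(z)$. By (27) and the choice of $B_0$, the function $G_x$ is holomorphic and $O(1)$ on $|z-x|\le15\ell+1/\alpha$. Its $j$th derivative is thus $O(\alpha^j)$ on $|z-x|\le15\ell$. Leibniz's rule and (34) give
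$$\int_{\Sigma_B}\gamma\Lambda^2\lesssim\big(1+\sqrt K\omega^2+\omega^4\big)\big(\|F\|_2^2+e^{-B/2}\varepsilon\big).$$
Each point lies in at most three of the sets $\{B/2<b<3B\}$. Summing over $B<B_*$ with (30) proves assertion 2. Taking $B=B_*$ gives $\int_{E_2}\gamma\Lambda^2\lesssim K^2\varepsilon$.

On $E_2$ we have $G_x(x)=1+o(1)$. Hence (31) and (33) give
$$\|\sqrt\gamma\,r''\|_{L^2(E_2)}\le(1+o(1))\|F''\|_2+O\big(\alpha\|F'\|_2+\alpha^2\|F\|_2\big)\le(1+O(\theta))K\sqrt{2\varepsilon}.$$

It remains to show that $\Lambda(x)\le\delta$ for $x\in E_2$. By (26) and (7), $|r|\lesssim1$ on the disc $|z-x|\le33\ell$. On $[x-32\ell,x+32\ell]$ we therefore have $|r'|\lesssim1/\ell$. By the definition of $b$, the mean of $\chi$ on this interval is $O(e^{-\theta K}/\theta)$. With (8), these facts give $|r|\lesssim(e^{-\theta K}/\theta)^{1/4}$ throughout the interval.

We now use the two-constants theorem [16]. If a holomorphic function is bounded by $1$ on a disc and by $t\le1$ on a diameter, it is bounded by $t^{c}$ on the concentric disc of half the radius, where $c>0$ is absolute. With Cauchy's estimates, this yields $\Lambda(x)\lesssim K(e^{-\theta K}/\theta)^{c/4}\to0$. ∎

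## Appendix E: Proof of Theorem 2

Put $L=\ln(1/P)$ and $A=\sqrt{2L/3}$.

**Achievability.** Let $Y=A$ with probability $P/A^2$, and $Y=0$ otherwise. With $t=2\sqrt{\ln L}$, set $T=0$ if $X\le t$, and $T=\lceil X/P\rceil$ otherwise. Since $\mathbb P(X>t)=O(L^{-2})$ and $\mathbb ET=O(1/P)$, the maximum-entropy property of the geometric law gives $H(T)\to0$. So the rate constraint holds for small $P$.

Let $\pi_0$ and $\pi_A$ be the laws of $T$ given $Y=0$ and $Y=A$. The chi-squared bound on divergence gives
$$I(Y;T)=\frac P{A^2}D(\pi_A\|\pi_0)-D(P_T\|\pi_0)\ge\frac P{A^2}D(\pi_A\|\pi_0)-\frac{P^2}{A^4}e^{A^2}.$$
On each nonzero cell, $\ln(\pi_A/\pi_0)\ge AX-A^2/2-AP$. On the zero cell, this log-ratio is at least $\ln\beta$, where $\beta=Q(A-t)=P^{1/3+o(1)}$. Moreover, $AX-A^2/2<0$ on that cell. Therefore
$$D(\pi_A\|\pi_0)\ge A^2/2-AP+\beta\ln\beta,$$
and $I(Y;T)\ge P/2-P^{4/3+o(1)}$.

**A bound on the compression loss.** Every feasible scheme satisfies
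$$\frac P2-I(Y;T)=\frac{P-\mathbb EY^2}2+D(p\|\varphi_1)+I(X;Y|T).\tag{35}$$
Suppose that $P\le1$ and that $\operatorname{Var}(Y|X=x)\ge v_*$ for $|x|\le2$, where $v_*\le1$. We claim that
$$I(X;Y|T)\ge c'(R)\,v_*\quad\text{for some }c'(R)>0.\tag{36}$$

Let $X'$ be a conditionally independent copy of $X$ given $T$. The triangle inequality gives $I(X;Y|T)\ge\frac14\mathbb E\,d_H^2(\nu_X,\nu_{X'})$. The function $\Psi(x)=\ln\int e^{xy-y^2/2}\nu(dy)$ has second derivative $\operatorname{Var}(Y|X=x)$. So for $|x|,|x'|\le2$,
$$d_H^2(\nu_x,\nu_{x'})=2-2e^{\Psi((x+x')/2)-(\Psi(x)+\Psi(x'))/2}\ge2-2e^{-v_*(x-x')^2/8}.$$
By Markov's and Jensen's inequalities, $X$ and $X'$ both lie in $[-2,2]$ with probability at least $1/4$.

Put $t_0=e^{-8(R+\ln2)}$. For independent copies, the event $|X-X'|\le t_0$ would have probability at most $t_0$, because $p\le1/2$. Since $I(X;X')\le R$, (10) bounds its actual probability by $1/8$. This proves (36).

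For BPSK, $\operatorname{Var}(Y|X=x)=P/\cosh^2(\sqrt P\,x)$. Hence (35) and (36) prove the second statement of the theorem.

**Converse.** We may center $Y$, and we may assume that (35) is at most $P^{4/3}$. Then $\mathbb EY^2\sim P$ and $D(p\|\varphi_1)\le P^{4/3}$. Fix $\eta\in(0,1)$ and put $A'=(1+\eta)A$. By (10),
$$\mathbb P(|Y|>A')\,Q((1-\eta)A)\le\mathbb P(|X|>2A)\le3P^{4/3}.$$
As $Q((1-\eta)A)=P^{(1-\eta)^2/3+o(1)}$, we get $\mathbb P(|Y|>A')=o(P/L)$.

Next apply (9) to $\frac{x^2}4\mathbb 1\{x^2>9L\}$. Since $N$ has the sign of $Y$ with probability $1/2$,
$$\mathbb E[Y^2;\,Y^2>9L]\le2\,\mathbb E[X^2;\,X^2>9L]=O(P^{4/3}).$$
Thus $\mathbb E[Y^2;\,|Y|>A']=o(P)$. The event $|Y|\le A'$ therefore has probability tending to one, and the variance of $Y$ conditioned on it is $(1-o(1))P$.

For $|x|\le2$ and $|y|\le A'$, we have $d\nu_x/d\nu\ge e^{-(A'+2)^2/2}$. So (36) applies with
$$v_*=\tfrac12Pe^{-(A'+2)^2/2}=P^{1+(1+\eta)^2/3+o(1)}.$$
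Substituting in (35) and letting $\eta\to0$ completes the proof. ∎
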